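# Randomized Scheduling in Periodic Multi-Source Systems: PAoI Violation Bounds for Every Sampling Period and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the peak Age of Information (PAoI) under weighted randomized scheduling of $n$ periodic sources with single-packet queues. Lin, Lu, Hsu, and Huang bounded the PAoI violation probability from above in two extreme traffic regimes. For i.i.d. transmission times with a finite exponential moment, we prove upper and lower bounds for every $n$, every weight vector, and every sampling period. We then let the period and the threshold grow linearly in $n$. If the transmission times are non-lattice and the optimal Chernoff parameter stays in a compact subset of the interior of its domain, we determine the violation probability up to a factor $1+o(1)$. This holds at any load and for weights that may depend on $n$. Under the same conditions, our upper bound is tight up to a polynomial factor. Finally, for unbounded transmission times and finitely many source groups of linear size, we characterize the decay rates that randomized scheduling can achieve.

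## I. Introduction

Age of Information (AoI) measures how old the newest sample at a monitor is [1]. In control and monitoring, a single stale sample can cause a failure. It is therefore natural to require that the peak AoI (PAoI) exceed a threshold only with small probability.

For a single source, [2] studied this probability in a D/G/1 queue, [3] bounded AoI violations under periodic arrivals, and [4] applied martingale methods to PAoI. With several sources, the scheduler also matters. Large deviation bounds for round robin and its generalization appear in [5], [6]. Soft AoI deadlines under saturated traffic were treated in [7], and probabilistic scheduling with random arrivals in [8].

The closest work is that of Lin, Lu, Hsu, and Huang [9], who proposed the weighted randomized policy studied here. Their Theorem 1 assumes that every batch of packets is cleared before the next arrives, and bounds the violation probability through sums of Wallenius probabilities. Their Theorem 2 treats a base station that is always busy. No lower bound is given, and tightening Theorem 1 is left as future work. The assumptions used in the two proofs are restrictive: with exponential transmission times, each fails with positive probability at every sampling period.

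Our main contribution is to remove these assumptions and to identify the true size of the violation probability. All results concern i.i.d. transmission times with a finite exponential moment.

- Theorem 1 gives two-sided bounds for all $n$, weights, and periods.
- Theorem 2 treats periods and thresholds linear in $n$, under a compactness condition on the Chernoff parameter. For non-constant transmission times, the upper bound is tight up to a polynomial factor. For non-lattice times, we obtain the exact asymptotics, including the constant.
- Under the same conditions, Corollaries 1 and 2 give explicit formulas for finitely many groups of linear size. Weight ratios of order $o(n)$ turn out to have no effect on the decay rate.
- Theorem 3 determines, for such groups and unbounded transmission times, which decay rates can be met by some choice of weights.

We use several classical tools. The exponential clock representation of weighted sampling is well known [10], [11], and [11] uses it to study the last items drawn. Our martingale argument follows the approach of Kingman [12], and we use Lorden's overshoot inequality [13] and the tilting method of Bahadur and Rao [14]. The new steps are to carry the unfinished transmission across sampling epochs and to make the estimates uniform in the weights.

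## II. System Model and Problem Formulation

Section II-A recalls the model of [9], and Section II-B defines the quantities of interest.

### A. Network Model

There are $n\ge2$ sources and one base station (BS), which is initially empty. Every source generates a packet at each of the epochs $0,b,2b,\dots$. Each source has a queue with room for one waiting packet, and a new packet replaces a waiting one. The BS sends one packet at a time and never interrupts a transmission. Arrivals at an epoch precede any scheduling decision made at that instant.

Transmission times are i.i.d. copies of a random variable $V>0$, independent of the scheduler's randomness. Write

$$m=\mathbb E V,\qquad M(\theta)=\mathbb E e^{\theta V},\qquad \Lambda=\log M .$$

We assume throughout that $\theta_{\max}=\sup\{\theta:M(\theta)<\infty\}>0$. We call $V$ non-lattice if it is not supported on an arithmetic progression. Let $X_\ell=V_1+\dots+V_\ell$ be a sum of $\ell$ independent copies of $V$, and put

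$$I(y)=\sup_{0\le\theta<\theta_{\max}}\{\theta y-\Lambda(\theta)\}.$$

### B. Peak Age of Information and Problem Formulation

Let update $(i,k)$ be the $k$-th delivered packet of source $i$. It is generated at time $S_i(k)$ and delivered at time $D_i(k)$. For $k\ge2$, its PAoI is

$$A_i(k)=D_i(k)-S_i(k-1).$$

**Definition 1 (PAoI violation probability).** The violation probability at threshold $x$ is $\Pr(A_i(k)\ge x)$.

**Definition 2 (Asymptotic decay rate).** For $b=nb'$ and $x=nx'$, the decay rate is $-\lim_{n\to\infty} n^{-1}\log\Pr(A_i(k)\ge nx')$.

Since $A_i(k)>b$, we only consider $x>b$. We write

$$x=b+qb+r,\qquad q\in\{0,1,2,\dots\},\quad 0<r\le b. \tag{1}$$

In the scaling of Definition 2, $q$ is fixed and $r=nr'$. When $q=0$, terms multiplied by $q$ are omitted and $q$-th powers equal one.

A *group model* is a partition of the sources into a fixed number $G$ of groups, whose sizes satisfy $n_g/n\to\alpha_g>0$.

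## III. Randomized Scheduling Policy & PAoI Analysis

Section III-A defines the policy, and Section III-B gives two preliminary lemmas. Section III-C treats finite systems, and Section III-D treats the large-source regime.

### A. Randomized Scheduling Policy

Fix positive weights $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ that sum to one. Whenever the BS is free, it picks one of the non-empty queues with probability proportional to its weight [9].

All queues are full at every epoch. Hence the policy can be implemented as follows. At each epoch, draw a fresh ordering of the sources by weighted sampling without replacement, and follow it until the next epoch.

### B. PAoI Analysis

Fix an update $(i,k)$. Let $R$ be the remaining duration of the transmission in progress at the epoch $S_i(k-1)+b$, with $R=0$ if there is none. Let $D$ be the time from that epoch to $D_i(k)$, so that $A_i(k)=b+D$.

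**Lemma 1.** *Given $R$ and the history before that epoch, the law of $D$ depends only on $R$. Moreover, for $0\le\theta<\theta_{\max}$,*

$$\mathbb E e^{\theta R}\le\rho(\theta):=(M(\theta)-1)\Big(\frac1{\theta m}+\frac{\mathbb EV^2}{m^2}\Big), \tag{2}$$

*where $\rho(0)=1$.*

*Proof:* See Appendix A. ∎

Let $N$ be the number of sources ahead of $i$ in one ordering. With $N$ independent of $(X_\ell)$, define

$$p_0(y)=\Pr(X_N\ge y),\qquad p(y)=\Pr(X_{N+1}\ge y).$$

These are the tails of the waiting time and the delivery time of source $i$ in a single isolated batch. Also define

$$\Psi(\theta)=\max_{0\le\ell\le n-1}M(\theta)^\ell\Pr(N\ge\ell),\qquad \Phi(\theta)=\mathbb E\,M(\theta)^N .$$

Markov's inequality gives $\Psi(\theta)\le\Phi(\theta)$ for $\theta\ge0$. The next lemma records the standard clock representation.

**Lemma 2.** *There is a unit exponential variable $T$ such that, given $T=t$, $N$ is a sum of independent Bernoulli variables with means $1-e^{-t\mu_j/\mu_i}$, $j\ne i$. Hence*

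$$\Phi(\theta)=\int_0^\infty e^{-t+F(t,\theta)}dt,\qquad F(t,\theta)=\sum_{j\ne i}\log\Big(M(\theta)-(M(\theta)-1)e^{-t\mu_j/\mu_i}\Big). \tag{3}$$

*If $s$ sources, including $i$, have weight at least $\mu_i$, then $\Pr(N\ge s-1)\ge1/s$.*

*Proof:* See Appendix B. ∎

No enumeration of subsets is needed to evaluate these quantities. The law of $N$ is a one-dimensional integral whose integrand takes $O(n^2)$ operations to compute. The integrand in (3) takes $O(n)$.

### C. PAoI Analysis for an Arbitrary Sampling Period

**Theorem 1.** *For all $n,b,\boldsymbol\mu,i$, all $k\ge2$, all $x$ as in (1), and all $0\le\eta\le\theta<\theta_{\max}$,*

$$p_0(b)^q\,p(r)\le\Pr(A_i(k)\ge x)\le\mathbb E[e^{\theta R}]\,M(\theta)\big(e^{-\theta b}\Psi(\theta)\big)^q e^{-\eta r}\Psi(\eta). \tag{4}$$

*In particular, the violation probability is at most*

$$B_i(x)=\inf_{0\le\eta\le\theta<\theta_{\max}}\rho(\theta)M(\theta)\big(e^{-\theta b}\Psi(\theta)\big)^q e^{-\eta r}\Psi(\eta). \tag{5}$$

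*Proof:* See Appendix C. ∎

We compare (4) with the two theorems of [9].

*Long sampling period.* If every batch is cleared within its period, then $R=0$ and only $q=0$ is of interest. Taking $\eta=\theta$, the upper bound in (4) is at most

$$e^{-\theta(x-b)}\sum_{\ell=0}^{n-1} M(\theta)^{\ell+1}\Pr(N=\ell).$$

Theorem 1 of [9] is derived from the larger sum with exponent $\ell+2$.

*Short sampling period.* The proof in [9] assumes that all queues are non-empty after every transmission. Then $R$ is at most the transmission time of update $(i,k-1)$, so $\mathbb Ee^{\theta R}\le M(\theta)$. Since $\Pr(N\ge\ell)\le(1-\mu_i)^\ell$, we have $\Psi(\theta)=1$ whenever $(1-\mu_i)M(\theta)<1$. Thus (4) gives $M(\theta)^2e^{-\theta(x-b)}$. For $\mu_i\le1/2$, this is at most the bound

$$\frac{\mu_iM(\theta)}{1-(1-\mu_i)M(\theta)}\,e^{-\theta(x-b)}$$

of [9, Theorem 2], because the comparison reduces to $(M-1)((1-\mu_i)M-\mu_i)\ge0$.

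### D. PAoI Analysis in the Large-Source Regime

Now let $b=nb'$ and $x=nx'$ with fixed $x'>b'>0$. The source $i$, the index $k\ge2$, and the weights may depend on $n$ in any way. Put $y_0=\min\{b,x-b\}=ny_0'$ and

$$I_n(y)=\sup_{0\le\theta<\theta_{\max}}\{\theta y-\log\Phi(\theta)\}.$$

**Condition (C).** $V$ is not constant, and there is a fixed $\bar\theta\in(0,\theta_{\max})$ such that $(\log\Phi)'(\bar\theta)\ge y_0$ for all large $n$.

Under (C), the suprema defining $I_n(y_0)$ and $I_n(r)$ are attained at unique points $\theta_n$ and $\eta_n$, and $0\le\eta_n\le\theta_n\le\bar\theta$.

For non-constant $V$, the condition holds if at least $\alpha n$ sources have weight at least $\mu_i$ and $\alpha\Lambda'(\bar\theta)>y_0'$; see Appendix B. For exponential or gamma transmission times, $\Lambda'$ is unbounded. Condition (C) then holds at every load in every group model with a common weight within each group, however these weights vary with $n$.

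**Lemma 3.** *Under (C), there is $c>0$ such that, for $y\in\{r,y_0\}$ and all large $n$,*

$$p(y)\ge p_0(y)\ge c\,n^{-3/2}e^{-I_n(y)}.$$

*Proof:* See Appendix D. ∎

To state the exact asymptotics, define

$$\delta(\theta,\eta)=\frac{M(\theta)-M(\eta)}{\theta-\eta},\qquad \chi(\theta,\eta)=\frac{\delta(\theta,\eta)}{M(\theta)\,\delta(\theta,0)},$$

where $\delta(\theta,\theta)=M'(\theta)$. Let $\beta$ equal $0$, $1/2$, or $1$ according as $b'>m$, $b'=m$, or $b'<m$. Set

$$\kappa(\theta,\eta)=\Big(1-\beta+\beta\,\frac{\delta(\theta,0)}m\Big)\,\chi(\theta,\theta)^{q-1}\chi(\theta,\eta).$$

**Theorem 2.** *Assume (C).*

*(a) We have $B_i(x)=O(n^{3(q+1)/2})\Pr(A_i(k)\ge x)$ and*

$$-\log\Pr(A_i(k)\ge x)=qI_n(b)+I_n(r)+O(\log n).$$

*(b) If $V$ is also non-lattice, then*

$$\Pr(A_i(k)\ge x)=(1+o(1))\,\kappa(\theta_n,\eta_n)\,p(b)^q\,p(r). \tag{6}$$

*Proof:* See Appendix E. ∎

Thus successive periods behave as independent isolated batches, up to the factor $\kappa$. This factor accounts for the transmissions that straddle epochs.

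**Corollary 1.** *Consider a group model in which each source of group $g$ has weight $\mu^{(g)}$, and suppose $n\mu^{(g)}/\mu_i\to s_g\in[0,\infty]$. Under (C), the decay rate exists and equals $qJ(b')+J(r')$, where*

$$J(y)=\sup_{0\le\theta<\theta_{\max}}\{\theta y-L(\theta)\},$$

$$L(\theta)=\sup_{t>0}\Big\{-t+\sum_g\alpha_g\log\big(M(\theta)-(M(\theta)-1)e^{-s_gt}\big)\Big\}.$$

*In particular, if all weight ratios are $o(n)$, the rate is $qI(b')+I(r')$, whatever the weights.*

*Proof:* See Appendix F. ∎

For fixed weights, (6) becomes fully explicit. Suppose the weights in group $g$ are proportional to a constant $w_g>0$, and let $w$ be the constant for source $i$. Let $w_*=\min_gw_g$, let $\alpha_*$ be the sum of the $\alpha_g$ with $w_g=w_*$, and put $\gamma=w/w_*$. For $0\le y<m$, let $t(y)$ solve

$$m\sum_g\alpha_g(1-e^{-w_gt})=y.$$

Finally, let $\vartheta(y)=0$ for $y\le m$, and let $\vartheta(y)$ solve $\Lambda'(\vartheta)=y$ for $y>m$.

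**Corollary 2.** *In this fixed-weight group model, suppose that $V$ is non-lattice and $\Lambda'(\bar\theta)>y_0'$ for some $\bar\theta\in(0,\theta_{\max})$. Then (6) holds with the constant $\kappa(\vartheta(y_0'),\vartheta(r'))$. For $0<y\le y_0'$,*

$$p(ny)\sim\begin{cases}e^{-w\,t(y)},&y<m,\\[4pt] \mathbb E[(\xi^+)^\gamma]\left(\dfrac{\sqrt{\Lambda''(0)}}{m\alpha_*\sqrt n}\right)^{\gamma},&y=m,\\[12pt] \dfrac{\Gamma(\gamma+1)}{\big(\alpha_*n(1-1/M(\vartheta))\big)^{\gamma}}\cdot\dfrac{e^{-nI(y)}}{\vartheta\sqrt{2\pi n\Lambda''(\vartheta)}},&y>m,\end{cases} \tag{7}$$

*where $\vartheta=\vartheta(y)$ and $\xi$ is standard normal. If $b'<m$, then also $B_i(x)\sim\Pr(A_i(k)\ge x)$.*

*Proof:* See Appendix G. ∎

For example, if $r'>m$, the violation probability has the exact order

$$n^{-(q+1)(\gamma+1/2)}\,e^{-n(qI(b')+I(r'))}.$$

A larger fixed weight improves the power of $n$ and leaves the decay rate unchanged.

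## IV. Randomized Scheduling Weight Design

We give one design for probability targets at finite $n$ and one for decay rate targets.

### A. Weight Design for a Finite System

Suppose source $i$ has a threshold $x_i>b$ and a target $\epsilon_i$. Only weight ratios matter, so we choose unnormalized weights from a grid $\mathcal W$ of $\Delta$ positive numbers. The following iteration is modeled on Yates's power control framework [16].

> **Weight-raising algorithm.** Start with every weight at the smallest grid value. While some source has $B_i(x_i)>\epsilon_i$, raise its weight by one grid step. Report failure if that weight is already the largest grid value.

**Proposition 1.** *The algorithm stops after at most $n\Delta$ steps. Any weights it returns satisfy $\Pr(A_i(k)\ge x_i)\le\epsilon_i$ for all $i$ and $k\ge2$. It fails only if no vector in $\mathcal W^n$ satisfies $B_i(x_i)\le\epsilon_i$ for all $i$.*

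*Proof:* See Appendix H. ∎

### B. Weight Design for Decay Rate Targets

Consider a group model with $b=nb'$. Group $g$ has a threshold $nx_g'>b$, decomposed into $(q_g,r_g')$ by (1), and a target rate $\lambda_g\ge0$. Call the targets *achievable* if some sequence of weight vectors, not necessarily constant within groups, satisfies

$$\liminf_{n\to\infty}-\frac1n\log\max_{i\in\text{group }g}\ \sup_{k\ge2}\Pr(A_i(k)\ge nx_g')\ge\lambda_g\quad\text{for all }g.$$

For $0<\alpha\le1$, define

$$\mathcal R_g(\alpha)=\alpha\big(q_gI(b'/\alpha)+I(r_g'/\alpha)\big).$$

Let $\hat\alpha_g=\sup\{\alpha\in(0,1]:\mathcal R_g(\alpha)\ge\lambda_g\}$, with $\sup\emptyset=0$. The next rule is an analogue of Jackson's earliest-due-date rule [17].

> **Sorting algorithm.** Number the groups so that $\hat\alpha_1\le\dots\le\hat\alpha_G$. Give each source of group $g$ a weight proportional to $n^{-2g}$.

**Theorem 3.** *Suppose $V$ has unbounded support. With this numbering, the targets are achievable if and only if*

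$$\alpha_1+\dots+\alpha_g\le\hat\alpha_g\quad\text{for all }g. \tag{8}$$

*In that case, the sorting algorithm achieves them.*

*Proof:* See Appendix I. ∎

This theorem needs neither (C) nor the non-lattice assumption. Its optimality claim is within the class of weighted randomized policies.

## V. Numerical Examples

The values below are evaluations of our formulas, not simulations. Following the experiments in [9], take exponential transmission times, $b'=5$, and two equal groups with weight ratio $1:4$. Give both groups the threshold $x'=25$, so that $q=3$ and $r'=5$. Here $I(y)=y/m-1-\log(y/m)$ for $y\ge m$.

For $m=3$, both groups have decay rate $4I(5)\approx0.623$. The polynomial factors are $n^{-6}$ for the light group and $n^{-18}$ for the heavy group. Ignoring later epochs, as a long-period analysis does, would predict the rate $I(20)\approx3.77$. With a weight ratio of $n^2$, the heavy group's rate rises to $2I(10)\approx2.26$, while the light group keeps the rate $0.623$.

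For $m=8$, the system is overloaded. Let $s\approx0.611$ solve $s+s^4=3/4$. The violation probabilities of the light and heavy groups tend to $s^4\approx0.139$ and $s^{16}\approx3.8\times10^{-4}$. The bound (5) has the same limits. The formula in [9, Theorem 2] tends to $1$ and $4e^{-3}\approx0.199$, respectively.

## VI. Conclusion

We bounded the PAoI violation probability of randomized scheduling from both sides, with no assumption on the sampling period. Under Condition (C), the upper bound has the correct exponent, and for non-lattice transmission times we found the exact asymptotics. For group models with unbounded transmission times, we also determined the achievable decay rates. We have not determined the exact constant for lattice transmission times, or the sharp asymptotics when (C) fails, as it can for a single source of overwhelming weight.

## Appendix A: Proof of Lemma 1

Update $(i,k-1)$ starts its transmission before the epoch $S_i(k-1)+b$, since otherwise it would be replaced. At that epoch all queues are full, and the next transmission of source $i$ to start is update $(i,k)$. Later orderings and transmission times are independent of the past. This proves the first claim.

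Condition on the time $a\in(0,b]$ from the start of the transmission of update $(i,k-1)$ to the epoch. From that start, the BS transmits without pause until it reaches the epoch or runs out of packets. Hence $R\le O$, where $O$ is the overshoot at the first passage of a walk $(X_\ell)$ into $[a,\infty)$.

Let $U_0=\sum_{\ell\ge0}\Pr(X_\ell\in\cdot)$. Lorden's inequality [13], together with Wald's identity, gives $U_0([0,d])\le d/m+\mathbb EV^2/m^2$. By the strong Markov property, the same bound holds for every interval of length $d$. Decomposing according to the last point of the walk below $a$, we get for $v\ge0$

$$\Pr(O>v)=\mathbb E\big[U_0((a+v-V,a));V>v\big]\le\mathbb E\Big[\frac{V-v}m+\frac{\mathbb EV^2}{m^2};V>v\Big].$$

Therefore

$$\mathbb Ee^{\theta O}=1+\theta\int_0^\infty e^{\theta v}\Pr(O>v)\,dv\le1+\frac{M(\theta)-1-\theta m}{\theta m}+\frac{\mathbb EV^2}{m^2}(M(\theta)-1)=\rho(\theta).\qquad∎$$

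## Appendix B: Proof of Lemma 2

Give source $j$ an independent exponential clock of rate $\mu_j$. By memorylessness, the clocks ring in the order of weighted sampling without replacement. Let $T$ be $\mu_i$ times the clock of source $i$. Given $T=t$, the sources $j\ne i$ precede $i$ independently, with the stated probabilities. This gives (3). For the last claim,

$$\Pr(N\ge s-1)\ge\int_0^\infty e^{-t}(1-e^{-t})^{s-1}dt=1/s.\qquad∎$$

We also verify the sufficient condition for (C). Let $\Lambda_N(v)=\log\mathbb Ee^{vN}$, so that

$$(\log\Phi)'(\theta)=\Lambda'(\theta)\,\Lambda_N'(\Lambda(\theta)). \tag{9}$$

If at least $\alpha n$ sources have weight at least $\mu_i$, then $\Lambda_N(v)\ge(\alpha n-1)v-\log n$ for $v>0$. Convexity gives $\Lambda_N'(v)\ge\Lambda_N(v)/v$. Hence $(\log\Phi)'(\bar\theta)\ge\alpha n\Lambda'(\bar\theta)-O(\log n)$, as required.

## Appendix C: Proof of Theorem 1

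Move the time origin to $S_i(k-1)+b$ and condition on $R=u$. Let $V_\ell$ be the duration of the $\ell$-th transmission that starts at or after the origin. Put $t_\ell=u+X_\ell$. The BS cannot idle while source $i$ waits. So, up to and including the transmission of $i$, transmission $\ell$ occupies $[t_{\ell-1},t_\ell)$.

*Upper bound.* Put $z=qb+r$ and $\nu=\min\{\ell\ge0:t_\ell\ge z\}$. Then $D\ge z$ exactly when none of the transmissions $1,\dots,\nu-1$ belongs to source $i$.

For $0\le j\le q$, let $k_j$ count the indices $1\le\ell<\nu$ with $t_{\ell-1}\in[jb,(j+1)b)$. Let $N_j$ be the number of sources ahead of $i$ in the ordering of period $j$. The $N_j$ are independent copies of $N$ and are independent of the $V_\ell$. The event $\{D\ge z\}$ equals $\{N_j\ge k_j\text{ for all }j\le q\}$. Thus

$$\Pr(D\ge z\mid R=u)=\mathbb E\prod_{j=0}^q\bar F_N(k_j),\qquad \bar F_N(\ell)=\Pr(N\ge\ell). \tag{10}$$

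Set $\zeta_\ell=\theta$ if $t_{\ell-1}<qb$, and $\zeta_\ell=\eta$ otherwise. These parameters are predictable, so

$$W_\ell=\prod_{l=1}^{\ell}\frac{e^{\zeta_lV_l}}{M(\zeta_l)}$$

is a nonnegative martingale and $\mathbb EW_\nu\le1$.

Give the initial interval $[0,u)$ the coefficient $\theta$, and the interval $[t_{\ell-1},t_\ell)$ the coefficient $\zeta_\ell$. Every instant of $[0,qb)$ then has coefficient $\theta$, and every instant of $[qb,z)$ has coefficient at least $\eta$. Hence

$$\theta u+\sum_{\ell=1}^\nu\zeta_\ell V_\ell\ge\theta qb+\eta r.$$

Apply $\bar F_N(\ell)\le\Psi(\zeta)M(\zeta)^{-\ell}$, with $\zeta=\theta$ for $j<q$ and $\zeta=\eta$ for $j=q$. The product in (10) is then at most

$$\Psi(\theta)^q\Psi(\eta)\prod_{1\le\ell<\nu}M(\zeta_\ell)^{-1}\le\Psi(\theta)^q\Psi(\eta)\,M(\theta)\,W_\nu\,e^{\theta u-\theta qb-\eta r}.$$

Taking expectations proves the upper bound in (4). Lemma 1 then gives (5).

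*Lower bound.* Let $h_j(u)=\Pr(D\ge jb+r\mid R=u)$, and let $N$ refer to the first period. If $u+X_N<b$, then $D=u+X_{N+1}$. Otherwise, both $D$ and $u+X_{N+1}$ are at least $b\ge r$. Therefore $h_0(u)=p(r-u)$.

Let $\tau=\min\{\ell\ge0:u+X_\ell\ge b\}$. Source $i$ is not selected in the first period exactly when $\tau\le N$. In that case, the residual at the next epoch is $u+X_\tau-b$. So for $j\ge1$,

$$h_j=Kh_{j-1}+\tilde h_j, \tag{11}$$

where

$$Kf(u)=\mathbb E[f(u+X_\tau-b);\tau\le N],\qquad \tilde h_j(u)=\Pr(u+X_N<b,\ u+X_{N+1}\ge jb+r).$$

We have $h_0\ge p(r)$ and $K1(u)=p_0(b-u)\ge p_0(b)$. Induction gives $h_q\ge p_0(b)^qp(r)$. ∎

## Appendix D: Proof of Lemma 3

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Fix $\theta_1\in(\bar\theta,\theta_{\max})$ and put $\bar t=n\Lambda(\theta_1)$. For $\theta\in[0,\theta_1]$, the function $F(\cdot,\theta)$ is nondecreasing and concave, with values in $[0,\bar t]$. Let $\varphi(\theta)=\max_{0\le t\le\bar t}\{F(t,\theta)-t\}\ge0$. Integrating (3) from a maximizing point onward gives a lower bound, and splitting the integral at $\bar t$ gives an upper bound:

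$$e^{\varphi(\theta)}\le\Phi(\theta)\le(\bar t+1)e^{\varphi(\theta)}. \tag{12}$$

The function $Q(t,\theta)=t+\theta y-F(t,\theta)$ is continuous and convex in $t$. It is concave in $\theta$, because $F(t,\cdot)$ is the cumulant generating function of $X_N$ given $T=t$. By the minimax theorem, $Q$ has a saddle point $(t^*,\theta^*)$ on $[0,\bar t]\times[0,\theta_1]$. By (12), its value $v$ satisfies

$$I_n(y)\le v\le\theta^*y-\log\Phi(\theta^*)+\log(\bar t+1)\le I_n(y)+\log(\bar t+1). \tag{13}$$

We claim that $\theta^*<\theta_1$ for large $n$. By (9) and (C), $(\log\Phi)'(\theta)\ge y\Lambda'(\theta)/\Lambda'(\bar\theta)$ for $\theta\ge\bar\theta$. Since $\Lambda'$ is strictly increasing, integration gives $\theta_1y-\log\Phi(\theta_1)\le I_n(y)-cn$. This is incompatible with (13) if $\theta^*=\theta_1$.

Since $\theta^*<\theta_1$ maximizes $Q(t^*,\cdot)$, the number $y^*=\partial_\theta F(t^*,\theta^*)$ satisfies

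$$y^*\ge y,\qquad \theta^*y^*=\theta^*y.$$

Condition on $T=t^*$ and tilt the law by $e^{\theta^*X_N}$. Under the tilted law, $X_N$ has mean $y^*$ and is a sum of $n-1$ independent terms. The $j$-th term is a tilted copy of $V$ with some probability $\pi_j$, and is zero otherwise.

We have $\Lambda'(\theta^*)\sum_j\pi_j=y^*\ge y$. The total variance is therefore at least $\Lambda''(\theta^*)\sum_j\pi_j\ge cn$. Both the variance and the sum of the absolute third central moments are at most $Cn$. By the Berry–Esseen inequality [18], the distribution function differs from the matching normal one by at most $C/\sqrt n$. So, for a sufficiently large constant $d$, the interval $[y^*,y^*+d]$ has tilted probability at least $c/\sqrt n$.

Undoing the tilt gives

$$\Pr(X_N\ge y\mid T=t^*)\ge cn^{-1/2}e^{F(t^*,\theta^*)-\theta^*y}.$$

The conditional probability is nondecreasing in the value of $T$, and $\Pr(T\ge t^*)=e^{-t^*}$. Hence $p_0(y)\ge cn^{-1/2}e^{-v}$, and (13) completes the proof. ∎

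## Appendix E: Proof of Theorem 2

Choose $(\theta,\eta)=(\theta_n,\eta_n)$ in (5) and use $\Psi\le\Phi$. This gives $B_i(x)\le Ce^{-qI_n(b)-I_n(r)}$. Lemma 3 and the lower bound in (4) now prove (a).

For (b), note that $\kappa$ is continuous and positive on $\{0\le\eta\le\theta\le\bar\theta\}$. It suffices to prove (6) along subsequences on which $\theta_n\to\theta$ and $\eta_n\to\eta$. Fix $\bar\theta<\theta_1<\theta_2<\theta_{\max}$.

Let $\Pr_\vartheta$ be the law under which each $V_\ell$ is tilted by $e^{\vartheta V_\ell}/M(\vartheta)$. We use Stone's local limit theorem in its uniform form for tilted non-lattice laws [15, Secs. 8.7 and 9.3]. For fixed $s<s'$, uniformly in $\vartheta\in[0,\theta_1]$,

$$\sqrt{2\pi\ell\Lambda''(\vartheta)}\ {\Pr}_\vartheta\big(X_\ell-\ell\Lambda'(\vartheta)\in[s,s')\big)\to s'-s\quad\text{as }\ell\to\infty. \tag{14}$$

Also, by Berry–Esseen, $X_\ell$ lies in any given unit interval with $\Pr_\vartheta$-probability at most $C/\sqrt\ell$.

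**Step 1: a deterministic number of summands.** With $\vartheta(\cdot)$ as in Section III-D, we claim that for each fixed $u\in\mathbb R$,

$$\sup_{y\le\ell\Lambda'(\theta_1)}\left|\frac{\Pr(X_\ell\ge y-u)}{\Pr(X_\ell\ge y)}-e^{\vartheta(y/\ell)u}\right|\to0. \tag{15}$$

It suffices to check this along sequences $y=y_\ell$ for which $\vartheta_\ell=\vartheta(y/\ell)$ converges, say to $\vartheta$.

If $y\le\ell m$, the denominator is at least $1/2-o(1)$, and the numerator differs from it by $O(\ell^{-1/2})$. So the ratio tends to one.

If $y>\ell m$, let $\sigma_\ell$ be the measure $\sqrt{2\pi\ell\Lambda''(\vartheta_\ell)}\,\Pr_{\vartheta_\ell}(X_\ell-y\in\cdot)$. The ratio equals

$$\int_{[-u,\infty)}e^{-\vartheta_\ell s}\sigma_\ell(ds)\Big/\int_{[0,\infty)}e^{-\vartheta_\ell s}\sigma_\ell(ds).$$

By (14), $\sigma_\ell$ converges vaguely to Lebesgue measure, and it gives uniformly bounded mass to unit intervals. If $\vartheta>0$, the two integrals tend to $e^{\vartheta u}/\vartheta$ and $1/\vartheta$. If $\vartheta=0$, both tend to infinity and their difference is bounded. This proves (15).

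**Step 2: a random number of summands.** Let $(y,\zeta_n,\zeta)$ be either $(y_0,\theta_n,\theta)$ or $(r,\eta_n,\eta)$. Consider any function

$$H(z)=\sum_{\ell=0}^n\omega_\ell\Pr(X_\ell\ge z),\qquad \omega_\ell\ge0,\quad\sum_\ell\omega_\ell M(\zeta_n)^\ell\le Cn\,\Phi(\zeta_n).$$

Both $p$ and $p_0$ have this form. We claim that for fixed $u\in\mathbb R$,

$$H(y-u)=e^{\zeta u}H(y)+o\big(H(y)+p(y)\big). \tag{16}$$

Fix $0<\varepsilon<(\theta_1-\bar\theta)/2$. Call $\ell$ *small* if $\ell\Lambda'(\zeta_n+\varepsilon)<y$. Call it *large* if $\zeta_n>\varepsilon$ and $\ell\Lambda'(\zeta_n-\varepsilon)>y$. Call it *central* otherwise.

Since $\Lambda''$ is bounded away from zero on $[0,\theta_1]$, there is $c_\varepsilon>0$ such that

$$\varepsilon y-\ell\big(\Lambda(\zeta_n+\varepsilon)-\Lambda(\zeta_n)\big)\ge c_\varepsilon n\quad\text{for small }\ell,$$

$$\ell\big(\Lambda(\zeta_n)-\Lambda(\zeta_n-\varepsilon)\big)-\varepsilon y\ge c_\varepsilon n\quad\text{for large }\ell.$$

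Apply Chernoff's bound with parameter $\zeta_n+\varepsilon$ in the first case and $\zeta_n-\varepsilon$ in the second. For all non-central $\ell$ and all $u\in\mathbb R$,

$$\Pr(X_\ell\ge y-u)\le e^{\theta_1u^+}e^{-c_\varepsilon n}e^{-\zeta_ny}M(\zeta_n)^\ell.$$

The non-central terms thus contribute at most $Cn\,e^{\theta_1u^+-c_\varepsilon n-I_n(y)}$ to $H(y-u)$. By Lemma 3, this is $e^{\theta_1u^+}o(p(y))$, uniformly in $u$.

Central indices satisfy $\ell\ge y/\Lambda'(\theta_1)\to\infty$ and $|\vartheta(y/\ell)-\zeta_n|\le\varepsilon$. Apply (15) to them, let $n\to\infty$, and then let $\varepsilon\to0$. This proves (16).

For central $\ell$ and large $n$, (15) also gives $\Pr(X_\ell\ge z-1)\le e^{\theta_1}\Pr(X_\ell\ge z)$ for every $z\le y$. Iterating this inequality and adding the non-central terms yields

$$p(y-u)\le Ce^{\theta_1u}p(y)\quad\text{for all }u\ge0. \tag{17}$$

Next, $p(y)=\mathbb E\,p_0(y-V)$ and $p_0\le p$. By (16), (17), and dominated convergence, every subsequential limit $a$ of $p_0(y)/p(y)$ satisfies $aM(\zeta)=1$. Consequently,

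$$\frac{p(y-u)}{p(y)}\to e^{\zeta u},\qquad\frac{p_0(y-u)}{p(y)}\to\frac{e^{\zeta u}}{M(\zeta)}. \tag{18}$$

By monotonicity, both limits are locally uniform in $u$.

For functions on $[0,\infty)$, define $\|f\|=\sup_u|f(u)|e^{-\theta_2u}$, and write $e_\zeta(u)=e^{\zeta u}$. Locally uniform convergence, together with a common bound $Ce^{\theta_1u}$, implies convergence in this norm. In particular,

$$\|h_0/p(r)-e_\eta\|\to0. \tag{19}$$

**Step 3: one full period.** In this step and the next, $q\ge1$, so $y_0=b$. We show that

$$\|Kf\|\le Cp(b)\|f\|,\qquad\big\|Ke_\zeta/p(b)-\chi(\theta,\zeta)e_\theta\big\|\to0\quad\text{for }0\le\zeta\le\theta. \tag{20}$$

Let $U=\sum_{\ell\ge0}\Pr(N>\ell)\Pr(X_\ell\in\cdot)$. For $u\ge b$, we have $Kf(u)=f(u-b)$. For $u<b$, decomposing according to the start of the transmission that reaches time $b$ gives

$$Kf(u)=\int_{s<b-u}\mathbb E[f(V-z);V\ge z]\,U(ds),\qquad z=b-u-s. \tag{21}$$

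Fix $d>0$ with $\Pr(V\ge d)>0$. The same decomposition shows that $U([v-d,v))\Pr(V\ge d)\le p_0(v)$ for all $v$. By (17),

$$U([b-v-d,\,b-v))\le Ce^{\theta_1v}p(b)\quad\text{for all }v\ge0. \tag{22}$$

The integrand in (21) is at most $\|f\|M(\theta_2)e^{-\theta_2z}$ in absolute value. Summing over intervals of length $d$ gives $|Kf(u)|\le C\|f\|p(b)e^{\theta_1u}$ for $u<b$.

Since $I_n(y)\le\bar\theta y$, Lemma 3 gives

$$e^{-\theta_1y}=o(p(y))\quad\text{for }y\in\{r,b\}. \tag{23}$$

This handles $u\ge b$ and proves the first part of (20). It also shows that $Ke_\zeta(u)\le Cp(b)e^{\theta_1u}$ for all $u\ge0$. It remains to prove locally uniform convergence of $Ke_\zeta/p(b)$.

If $\theta=0$, then $\zeta=0$ and $Ke_0(u)=p_0(b-u)$. The claim follows from (18), since $\chi(0,0)=1$.

Suppose $\theta>0$. The function $\bar U(z)=U([z,\infty))$ is of the form treated in Step 2. By (16) and (22),

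$$(e^{\theta d}-1)\bar U(b)+o\big(\bar U(b)+p(b)\big)=U([b-d,b))\le Cp(b).$$

So $\bar U(b)/p(b)$ is bounded. Pass to a further subsequence on which it tends to some $a$. Taking differences in (16), the image of $U/p(b)$ under $s\mapsto b-s$ converges vaguely to $a\theta e^{\theta z}dz$.

For $f=e_\zeta$, the integrand in (21) has only countably many discontinuities, and (22) controls the tail of the integral. Hence, whenever $u_n\to u$,

$$\frac{Ke_\zeta(u_n)}{p(b)}\to a\theta e^{\theta u}\,\mathbb E\int_0^Ve^{\theta z+\zeta(V-z)}dz=a\theta\,\delta(\theta,\zeta)\,e^{\theta u}.$$

Take $\zeta=0$ and $u_n=0$, and compare with (18). This gives $a\theta\,\delta(\theta,0)=1/M(\theta)$. The limit is therefore $\chi(\theta,\zeta)e^{\theta u}$ along every such subsequence, which proves (20).

**Step 4: iteration.** On the event defining $\tilde h_j(u)$, put $z=b-u-X_N>0$. The transmission of source $i$ must last at least $(j-1)b+r+z$. Apply Markov's inequality, split the range of $z$ into unit intervals, and use (17):

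$$\tilde h_j(u)\le M(\theta_2)e^{-\theta_2((j-1)b+r)}\sum_{l\ge0}e^{-\theta_2l}p(b-u-l-1)\le Ce^{\theta_1u}p(b)\,e^{-\theta_2((j-1)b+r)}.$$

By (23), $\|\tilde h_j\|=o(p(b)^jp(r))$. Induction using (11), (19), and (20) now gives

$$\left\|\frac{h_q}{p(b)^qp(r)}-\chi(\theta,\theta)^{q-1}\chi(\theta,\eta)\,e_\theta\right\|\to0. \tag{24}$$

For $q=0$, we have $\theta=\eta$, and (24) is just (19).

**Step 5: the initial residual.** The violation probability equals $\mathbb Eh_q(R)$. By Lemma 1, $|\mathbb Ef(R)|\le\rho(\theta_2)\|f\|$. In view of (24), it remains to show that

$$\mathbb Ee^{\theta R}\to1-\beta+\beta\,\delta(\theta,0)/m. \tag{25}$$

This is trivial for $\theta=0$, so assume $\theta>0$. Since $p\le1$, (18) gives $\limsup p(y_0)\le e^{-\theta u}$ for every $u>0$. Thus $p(y_0)\to0$. By (18) and $y_0\le b$, also $p(b-u)\to0$ for every fixed $u$.

Let $R'$ be the residual at the epoch $S_i(k-2)+b$. If $k=2$, use epoch $0$ and $R'=0$. The variables $R'$ are tight by Lemma 1. So, with probability tending to one, update $(i,k-1)$ is selected in the period that starts at this epoch. On that event, $R=O\,\mathbf 1\{\tau\le n\}$, where

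$$\tau=\min\{\ell\ge0:R'+X_\ell\ge b\},\qquad O=R'+X_\tau-b.$$

The law of large numbers and the central limit theorem give $\Pr(\tau\le n)=\Pr(R'+X_n\ge b)\to\beta$.

Let $\tau'$ be the corresponding passage time for the level $b-n^{1/4}$. By Berry–Esseen, the events $\{\tau'\le n\}$ and $\{\tau\le n\}$ differ with probability $o(1)$. The overshoot at $\tau'$ is tight by Appendix A, so the remaining distance to $b$ tends to infinity in probability.

For non-lattice $V$, the renewal theorem [18] says that the overshoot over a level tending to infinity converges in law to the density $\Pr(V>v)/m$. By the strong Markov property at $\tau'$, the variable $O$ has this limit law and is asymptotically independent of $\{\tau'\le n\}$. The limit law has moment generating function $\delta(\theta,0)/m$. Lemma 1 at $\theta_2$ supplies uniform integrability, and (25) follows. ∎

## Appendix F: Proof of Corollary 1

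The estimate (12) does not use (C) and holds for any $\theta_1<\theta_{\max}$. For fixed $\theta$ and $t>0$,

$$\frac1nF(nt,\theta)\to\sum_g\alpha_g\log\big(M(\theta)-(M(\theta)-1)e^{-s_gt}\big).$$

Hence $\liminf\varphi(\theta)/n\ge L(\theta)$.

For the reverse inequality, round $t\in[0,\Lambda(\theta_1)]$ up to a positive multiple of $\varepsilon$. Since $F$ is nondecreasing in $t$, this lowers $F(nt,\theta)/n-t$ by at most $\varepsilon$. Only finitely many rounded values occur, so $\limsup\varphi(\theta)/n\le L(\theta)+\varepsilon$. Thus

$$n^{-1}\log\Phi(\theta)\to L(\theta)\quad\text{for }0\le\theta<\theta_{\max}. \tag{26}$$

By (9), these functions are Lipschitz on $[0,\bar\theta]$ with constant $\Lambda'(\bar\theta)$, so the convergence there is uniform. Under (C), for $y\le y_0'$, the functions $\theta y-n^{-1}\log\Phi(\theta)$ are nonincreasing beyond $\bar\theta$, and so is their limit. Therefore $I_n(ny)/n\to J(y)$, and Theorem 2(a) gives the rate.

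If all weight ratios are $o(n)$, then every $s_g$ is infinite and $L=\Lambda$. ∎

## Appendix G: Proof of Corollary 2

By (26), $n^{-1}\log\Phi\to\Lambda$. Convexity gives convergence of the derivatives at $\bar\theta$, so (C) holds. Strict convexity of $\Lambda$ gives $\theta_n\to\vartheta(y_0')$ and $\eta_n\to\vartheta(r')$. This proves the first claim. Below, each source of group $g$ has a clock of rate $w_g$.

*Case $y<m$.* Given that the clock of source $i$ rings at time $t$, the ratio $N/n$ tends in probability to $\sum_g\alpha_g(1-e^{-w_gt})$. By the law of large numbers, $p(ny)\to e^{-wt(y)}$.

For the other two cases, let $N'=n-1-N$ be the number of sources behind $i$. Let $z=z_n\in[0,1)$ satisfy $\Omega:=\alpha_*n(1-z)\to\infty$. Write $g(j)$ for the group of source $j$. Conditioning on the clock of $i$ and substituting $s=\Omega e^{-w_*t}$ gives

$$\mathbb Ez^{N'}=\Omega^{-\gamma}\int_0^\Omega\gamma s^{\gamma-1}\prod_{j\ne i}\Big(1-(1-z)(s/\Omega)^{w_{g(j)}/w_*}\Big)ds.$$

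Each source of minimum weight contributes the factor $1-s/(\alpha_*n)$. For fixed $s$, the product of the other factors tends to one. So the whole product tends to $e^{-s}$, and it is at most $e^{-s/2}$ for large $n$. By dominated convergence,

$$\mathbb Ez^{N'}\sim\Gamma(\gamma+1)\big(\alpha_*n(1-z)\big)^{-\gamma}. \tag{27}$$

*Case $y>m$.* Tilting by $\vartheta=\vartheta(y)$ gives

$$p(ny)=e^{-nI(y)}\sum_j\Pr(N'=j)M(\vartheta)^{-j}\,\mathbb E_\vartheta\big[e^{-\vartheta(X_{n-j}-ny)};X_{n-j}\ge ny\big].$$

For fixed $j$, the expectation is asymptotic to $1/(\vartheta\sqrt{2\pi n\Lambda''(\vartheta)})$, by (14) and the bound on unit intervals. It is at most $C/\sqrt n$ for $j\le n/2$, and at most one for all $j$.

Fix $z\in(1/M(\vartheta),1)$. By (27),

$$\sum_{j>l}\Pr(N'=j)M(\vartheta)^{-j}\le Cn^{-\gamma}(zM(\vartheta))^{-l}.$$

We may therefore replace the expectation by its asymptotic value throughout the sum. Applying (27) with $z=1/M(\vartheta)$ gives (7).

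*Case $y=m$.* Apply (27) with $z=e^{-\lambda/\sqrt n}$ for each $\lambda>0$. By the continuity theorem for Laplace transforms [18], the finite measures $e^{-ms/2}n^{\gamma/2}\Pr(N'/\sqrt n\in ds)$ converge weakly to $e^{-ms/2}\gamma\alpha_*^{-\gamma}s^{\gamma-1}ds$.

For $j=s\sqrt n$, the central limit theorem gives

$$\Pr(X_{n-j}\ge nm)-\Pr\big(\xi\ge sm/\sqrt{\Lambda''(0)}\big)\to0,$$

uniformly for bounded $s$. Chernoff's bound with parameter $n^{-1/2}$ gives $\Pr(X_{n-j}\ge nm)\le Ce^{-ms}$. Hence

$$n^{\gamma/2}p(nm)\to\int_0^\infty\Pr\big(\xi\ge sm/\sqrt{\Lambda''(0)}\big)\,\gamma\alpha_*^{-\gamma}s^{\gamma-1}ds,$$

which is the constant in (7).

*Sharpness of (5) for $b'<m$.* The function $t(\cdot)$ is increasing and convex, because its inverse is increasing and concave. In (5), choose $\theta=wt'(b')/n$ and $\eta=wt'(r')/n\le\theta$. Then $\rho(\theta)M(\theta)\to1$.

The limit law of $N/n$ is continuous, so $\Pr(N\ge\ell)-e^{-wt(m\ell/n)}\to0$ uniformly in $0\le\ell<n$. By convexity of $t(\cdot)$,

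$$e^{-\theta b}\Psi(\theta)\to\sup_{0\le y<m}e^{wt'(b')(y-b')-wt(y)}=e^{-wt(b')}.$$

In the same way, $e^{-\eta r}\Psi(\eta)\to e^{-wt(r')}$. So $\limsup B_i(x)\le e^{-w(qt(b')+t(r'))}$. Since $\kappa(0,0)=1$, this is also the limit of the violation probability, which $B_i(x)$ bounds from above. ∎

## Appendix H: Proof of Proposition 1

Each weight is raised at most $\Delta-1$ times, and the guarantee follows from Theorem 1.

By Lemma 2, the tail probabilities of $N$ are nondecreasing in every ratio $\mu_j/\mu_i$. The same is therefore true of $B_i(x_i)$.

Suppose $\mathbf w^*\in\mathcal W^n$ satisfies all the constraints. We show by induction that the current vector $\mathbf w$ satisfies $\mathbf w\le\mathbf w^*$. This holds initially. If $\mathbf w\le\mathbf w^*$ and $w_i=w_i^*$, monotonicity shows that source $i$ meets its constraint under $\mathbf w$. So the algorithm only selects sources with $w_i<w_i^*$. Raising such a weight is possible and preserves $\mathbf w\le\mathbf w^*$. Hence the algorithm cannot fail. ∎

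## Appendix I: Proof of Theorem 3

Since $V$ is unbounded, $I(y)\le-\log\Pr(V\ge y)<\infty$ for all $y$. The convex function $I$ is therefore continuous. Also,

$$\alpha I(y/\alpha)=\sup_{0\le\theta<\theta_{\max}}\{\theta y-\alpha\Lambda(\theta)\},$$

so $\mathcal R_g$ is continuous and nonincreasing. Thus, for $\alpha\in(0,1]$, we have $\mathcal R_g(\alpha)\ge\lambda_g$ exactly when $\alpha\le\hat\alpha_g$.

Fix $g$, and put $\bar n=n_1+\dots+n_g$ and $\alpha=\alpha_1+\dots+\alpha_g$.

*Sufficiency.* Use the weights of the sorting algorithm, and let $i$ belong to group $g$. In $F(t,\theta)$, each source of the first $g$ groups contributes at most $\Lambda(\theta)$. Each remaining source contributes at most $(M(\theta)-1)t/n^2$. For fixed $\theta$ and large $n$, (3) gives

$$\Psi(\theta)\le\Phi(\theta)\le\frac{M(\theta)^{\bar n}}{1-(M(\theta)-1)/n}.$$

By (5), the lower limit of the decay rate of group $g$ is at least

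$$q_g\big(\theta b'-\alpha\Lambda(\theta)\big)+\eta r_g'-\alpha\Lambda(\eta)\qquad\text{for all }0\le\eta\le\theta<\theta_{\max}.$$

The restriction $\eta\le\theta$ does not change the supremum of this expression. Indeed, suppose $\eta>\theta$. If replacing $\eta$ by $\theta$ would lower the expression, then replacing $\theta$ by $\eta$ does not lower it, because $b'\ge r_g'$. The supremum is therefore $\mathcal R_g(\alpha)$, which is at least $\lambda_g$ by (8).

*Necessity.* Take any sequence of weights that achieves the targets. Let $i$ have the smallest weight among the sources of the first $g$ groups. Along a subsequence, $i$ belongs to a fixed group $h\le g$. By Lemma 2,

$$p(y)\ge p_0(y)\ge n^{-1}\Pr(X_{\bar n-1}\ge y).$$

Cramér's theorem [19] and the continuity of $I$ give $-n^{-1}\log\Pr(X_{\bar n-1}\ge ny)\to\alpha I(y/\alpha)$. The lower bound in (4) then forces $\lambda_h\le\mathcal R_h(\alpha)$. Hence $\alpha\le\hat\alpha_h\le\hat\alpha_g$, which is (8). ∎
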